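\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\B}{\mathcal B}
\newcommand{\Ent}{\mathcal H}

\renewcommand{\Re}{\mathop {\rm Re}\nolimits}
\renewcommand{\Im}{\mathop {\rm Im}\nolimits}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Numerical Ranges and Spectral Sets:\\ the sharp asymptotic constant.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\Omega\neq\C$ be a convex domain, and let $f_n$ be holomorphic functions, bounded by $1$ and continuous up to the boundary, which tend to $0$ inside $\Omega$, near its corners and near infinity. We find the best bound for $\limsup_n\sup_A\|f_n(A)\|$, where $A$ runs over the operators with numerical range in $\Omega$. It equals $2^{1-2\alpha/\pi}$ for every unbounded domain of aperture $2\alpha$. For an arbitrary convex domain, it is the exponential of an entropy attached to the chords.
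\end{abstract}

\paragraph{2020 Mathematical subject classifications\,:}47A25 ; 47A12 ; 47A30

\noindent{\bf Keywords\,:}{ numerical range, spectral set, aperture, entropy}

\section{Introduction}
Let $\Omega\neq\C$ be a nonempty open convex set. When it is unbounded, $2\alpha\in[0,\pi]$ stands for its aperture, that is, the angle of its recession cone. We write $\B(\Omega)$ for the algebra of bounded continuous functions on $\overline\Omega$ which are holomorphic in $\Omega$, and we set
\[
N(f):=\sup\{\|f(A)\|\,:\ \overline{W(A)}\subset\Omega\},\qquad C_\Omega:=\sup\{N(f)\,:\ \|f\|_\infty\le1\}.
\]
Here $A$ is a bounded Hilbert space operator and $W(A)$ is its numerical range. For unbounded $\Omega$, Crouzeix \cite{cr} obtained $C_\Omega\le1-\frac\alpha\pi+\big(2-\frac{4\alpha}\pi+\frac{\alpha^2}{\pi^2}\big)^{1/2}$. He splits $f(A)$ into a double layer potential, whose kernel is positive with mass $2-2\alpha/\pi$, and a Cauchy transform of $\bar f$. For rapidly oscillating functions the second term disappears and only the mass remains. Is this mass then the true constant, and does the shape of $\Omega$ matter?

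To make the question precise, we call \emph{vertices} the corners of $\partial\Omega$ and, if $\Omega$ is unbounded, the point $\infty$. A bounded sequence $(f_n)$ in $\B(\Omega)$ is a \emph{null sequence} if $f_n(z)\to0$ as $(n,z)\to(\infty,z_0)$, whenever $z_0$ is a point of $\Omega$ or a vertex. The typical example is $f_n=f^n$, with $|f|<1$ in $\Omega$ and $\limsup|f|<1$ at each vertex. We study
\[
E_\Omega:=\sup\big\{\limsup_{n\to\infty}N(f_n)\,:\ (f_n)\textrm{ is a null sequence},\ \|f_n\|_\infty\le1\big\}\ \le\ C_\Omega.
\]
We prove that
\begin{equation}\label{eq1}
E_\Omega=2^{1-2\alpha/\pi}\quad\textrm{for every unbounded }\Omega\textrm{ of aperture }2\alpha .
\end{equation}
Thus only the aperture matters, and the constant is strictly smaller than the mass if $0<\alpha<\pi/2$.

The shape does matter for bounded domains, and \eqref{eq1} is a particular case of a general formula. Let $m$ be a finite positive measure on $\partial\Omega$, absolutely continuous with respect to arclength. A line $\Re(e^{-i\theta}z)=t$ which meets $\Omega$ crosses the boundary in at most two points $\sigma_\pm(\theta,t)$. Let $a_\pm(\theta,t)\,dt$ be the mass given by $m$ to $\sigma_\pm(\theta,[t,t{+}dt])$, with $a_\pm=0$ when the point is missing. We set
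\begin{equation}\label{eq2}
\Ent(m):=\frac1\pi\int_0^\pi\!\!\int_\R J(a_+,a_-)\,dt\,d\theta,\qquad J(a,b):=a\log\frac{a{+}b}a+b\log\frac{a{+}b}b .
\end{equation}
If a point is drawn with law $m$, and then a line through it with uniform direction, $\Ent(m)$ is the entropy of the point given the line. Denoting by $\Ent_\Omega$ the supremum of $\Ent(m)$ over the absolutely continuous probability measures, we prove that
\begin{equation}\label{eq3}
E_\Omega=\exp\Ent_\Omega\quad\textrm{for every convex domain }\Omega\ne\C .
\end{equation}
Moreover, if $\Omega$ is bounded and has no corner, and if $\varphi$ maps it conformally onto the unit disk, then $N(\varphi^n)\to\exp\Ent_\Omega$.
\medskip

The bound $C_\Omega\le1{+}\sqrt2$ of \cite{crpa} has recently been lowered to $2$ by Jin \cite{jin} and by Lorist and Schwenninger \cite{losc}; see \cite{oai} for matrix-valued functions. The value $2$ is optimal for ellipses \cite{jin} and strips \cite{puts}, and $N(z^n)=2$ for the unit disk \cite{crabb}. The closest work is that of Putinar and Tsikalas \cite{puts}. For a sector, they show that $C_\Omega\le\max\big(\sqrt2,\sqrt{4-8\alpha/\pi}\,\big)$, and that $C_\Omega\ge2^{1-2\alpha/\pi}$ if $\alpha<\pi/4$. So the number in \eqref{eq1} was already known as a lower bound for these sectors. To our knowledge, the matching upper bound for null sequences and the formula \eqref{eq3} are new. The inequality $C_\Omega\ge\exp\Ent_\Omega$ contains the three lower bounds for ellipses, strips and sectors; for the equilateral triangle, it gives $C_\Omega>1.8$.

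The upper bounds come from the double layer potential of \cite{dede,cr}, applied to the whole pencil $A+\zeta A^*$, $|\zeta|<1$. Holomorphic deformations of this kind go back to Kato \cite{kato}. For the lower bound we borrow an idea from the model of $\Gamma$-isometries of Agler and Young \cite{agyo}.
\medskip

\noindent\textbf{Remark.} {\it We do not determine $C_\Omega$, which may exceed $E_\Omega$. For the sector with $\alpha=\pi/3$, we have $E_\Omega=2^{1/3}<1.26$, while $C_\Omega\ge\frac{\pi\sin\alpha}{2\alpha}>1.29$ by \cite{crde}.}

\section{Proof of the upper bound in the case of unbounded domains}
The boundary is positively oriented, $\sigma=\sigma(s)$ is its parametrization by arclength, and $\tau$ is the uniform probability on the unit circle $\T$. We fix a conformal map $\varphi$ from $\Omega$ onto the unit disk. Two known results are used throughout. The first is that arclength and the harmonic measure $\omega=|d\varphi|/2\pi$ have the same null sets on $\partial\Omega$ (F.\ and M.\ Riesz, see \cite[Chapter 6]{pomm}). The second \cite{crpa} is that
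\begin{equation}\label{eq4}
\|g(A)\|\le(1{+}\sqrt2)\sup_{W(A)}|g|,\quad\textrm{for }g\textrm{ holomorphic near }\overline{W(A)}.
\end{equation}

For $|\zeta|\le1$ we put
\[
z_\zeta:=z+\zeta\bar z,\qquad\Omega_\zeta:=\{z_\zeta\,:z\in\Omega\},\qquad A_\zeta:=A+\zeta A^*.
\]
Let $|\zeta|<1$. Then $z\mapsto z_\zeta$ is a real linear bijection preserving the orientation, $\Omega_\zeta$ is convex, and $\overline{W(A)}\subset\Omega$ implies $\overline{W(A_\zeta)}\subset\Omega_\zeta$. Hence \cite{dede,cr} the kernel
\[
\mu_\zeta(\sigma,A):=\frac1{2\pi i}\Big(\sigma'_\zeta\,(\sigma_\zeta-A_\zeta)^{-1}-\overline{\sigma'_\zeta}\,(\overline{\sigma_\zeta}-A_\zeta^*)^{-1}\Big)
\]
is a positive operator for almost every $s$, and
\begin{equation}\label{eq5}
\int_{\partial\Omega}\mu_\zeta(\sigma,A)\,ds=\Big(2-\frac{2\alpha_\zeta}\pi\Big)I,
\end{equation}
where $2\alpha_\zeta$ is the aperture of $\Omega_\zeta$, with $\alpha_\zeta=0$ in the bounded case. No smoothness is needed for \eqref{eq5}: apply the Cauchy formula in $\Omega_\zeta\cap\{|z|<R\}$ and let $R\to\infty$. For a bounded function $\chi$ on $\partial\Omega$, we set
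\[
S_\zeta(\chi,A):=\int_{\partial\Omega}\chi(\sigma)\mu_\zeta(\sigma,A)\,ds .
\]
By the Cauchy--Schwarz inequality, $|\chi|\le\chi_1$ implies $\|S_\zeta(\chi,A)\|\le\|S_\zeta(\chi_1,A)\|$.

Let $\B_0(\Omega)$ consist of the $f\in\B(\Omega)$ such that $zf(z)$ is bounded. For these functions we define
\[
F_\zeta(f,A):=\frac1{2\pi i}\int_{\partial\Omega}f(\sigma)(\sigma_\zeta-A_\zeta)^{-1}d\sigma_\zeta,\qquad
g_\zeta(f,z):=\frac1{2\pi i}\int_{\partial\Omega}\overline{f(\sigma)}\,\frac{d\sigma_\zeta}{\sigma_\zeta-z},\quad z\in\Omega_\zeta.
\]
The operator $F_\zeta(f,A)$ is holomorphic in $\zeta$, and
\begin{equation}\label{eq6}
F_0(f,A)=f(A),\qquad F_\zeta(f,A)=S_\zeta(f,A)-g_\zeta(f,A_\zeta)^*.
\end{equation}

\begin{lemma}\label{lem1}
Assume that $(f_n)$ is a null sequence contained in $\B_0(\Omega)$, the domain being bounded or not, and let $r<1$. Then $\|F_\zeta(f_n,A)-S_\zeta(f_n,A)\|\to0$, uniformly for $|\zeta|\le r$ and $\overline{W(A)}\subset\Omega$.
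\end{lemma}
\begin{proof}
By \eqref{eq4} and \eqref{eq6}, it is enough to show that $g_\zeta(f_n,\cdot)\to0$ uniformly. We may suppose $\|f_n\|_\infty\le1$.\medskip

\textit{a) A formula for $g_\zeta$.} Let $z\in\Omega$ and $\vartheta=\arg(\sigma{-}z)$. We take the logarithmic derivative of $\overline{\sigma_\zeta-z_\zeta}=(\sigma{-}z)(e^{-2i\vartheta}{+}\bar\zeta)$ and use the Cauchy formula. This gives
\[
\overline{g_\zeta(f,z_\zeta)}=-f(z)+\frac1\pi\int_{\partial\Omega}f(\sigma)\,k_\zeta(\vartheta)\,d\vartheta,\qquad k_\zeta(\vartheta):=\frac1{1+\bar\zeta e^{2i\vartheta}}.
\]
In particular $g_\zeta(f,\cdot)$ is bounded.\medskip

\textit{b) Boundary values.} We regard the last integral as an integral over the directions $\vartheta$, the point $\sigma$ being the one at which the ray from $z$ leaves $\Omega$. Let $z$ tend to a boundary point $\sigma_0$ which is not a corner. The directions pointing outward at $\sigma_0$ fill an interval of length $\pi$. On this interval $\sigma\to\sigma_0$, and $k_\zeta$ has mean value $1$, so its contribution cancels $-f(z)$. For an inward direction, $\sigma$ tends to the exit point of the ray from $\sigma_0$, if there is one. By dominated convergence, $\overline{g_\zeta(f,z_\zeta)}$ tends to
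\[
I(f,\zeta,\sigma_0):=\frac1\pi\int_{\partial\Omega\setminus\{\sigma_0\}}f(\sigma)\,k_\zeta(\vartheta)\,d\vartheta,\qquad\vartheta=\arg(\sigma{-}\sigma_0).
\]
Here $d\vartheta$ is a positive measure of mass at most $\pi$. There are at most countably many vertices, so $\sup|g_\zeta(f,\cdot)|\le\sup_{\sigma_0}|I(f,\zeta,\sigma_0)|$.\medskip

\textit{c) Convergence.} By compactness, it suffices to prove that $I(f_n,\zeta_n,\sigma_n)\to0$ along any subsequence for which $\zeta_n$ converges and $\sigma_n\to\sigma_\infty\in\partial\Omega\cup\{\infty\}$. Fix $\varepsilon>0$, and then $R$ such that $|f_n(\sigma)|\le\varepsilon$ for $|\sigma|>R$ and $n$ large. This part of the boundary contributes at most $\varepsilon/(1{-}r)$. If $\sigma_\infty=\infty$, the other part is seen from $\sigma_n$ under an angle tending to $0$, and we are done.

If $\sigma_\infty$ is finite, we also remove a small open arc $U$ containing it. If $\sigma_\infty$ is a corner, we choose $U$ so that $|f_n|\le\varepsilon$ on $U$ for $n$ large. Otherwise, we choose it so that the tangent turns by less than $\varepsilon$ along $U$, whence $\int_{U\setminus\{\sigma_n\}}d\vartheta\le2\varepsilon$. In both cases $U$ contributes at most $\varepsilon/(1{-}r)$. On the remaining compact set, the densities $k_{\zeta_n}(\vartheta)\Im\big(\sigma'/(\sigma{-}\sigma_n)\big)$ converge in $L^1(ds)$. Finally, each Taylor coefficient of $f_n\circ\varphi^{-1}$ tends to $0$, so $f_n\to0$ weak$^*$ in $L^\infty(\omega)=L^\infty(ds)$. The integral over this compact set therefore tends to $0$.
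\end{proof}

\begin{theorem}\label{th2}
If $\Omega$ is unbounded, then $E_\Omega\le2^{1-2\alpha/\pi}$.
\end{theorem}
\begin{proof}
Let $(f_n)$ be a null sequence with $\|f_n\|_\infty\le1$, and let $\ell$ be a polynomial of degree one with $\Re\ell>0$ in $\Omega$. Replacing $f_n$ by $f_n/(1{+}\varepsilon_n\ell)$, with $\varepsilon_n>0$ small enough, lowers $N(f_n)$ by at most $1/n$. So we may assume that $f_n\in\B_0(\Omega)$.

The function $\zeta\mapsto\log\|F_\zeta(f_n,A)\|$ is subharmonic. From \eqref{eq5}, \eqref{eq6} and Lemma \ref{lem1} we get, for each $r<1$,
\[
\limsup_{n\to\infty}\,\log N(f_n)\le\int_\T\log\Big(2-\frac{2\alpha_{r\zeta}}\pi\Big)\,d\tau(\zeta).
\]
Let $\zeta=e^{2i\theta}$. In the coordinates $e^{-i\theta}z=x{+}iy$, the map $z\mapsto z_{r\zeta}$ is, up to a complex factor,
\begin{equation}\label{eq7}
x+iy\mapsto x+i\varepsilon y,\qquad\varepsilon=\frac{1-r}{1+r}.
\end{equation}
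Let $r\to1$. If the line $x=0$ meets the interior of the recession cone, then $\alpha_{r\zeta}\to\pi/2$ and the integrand tends to $0$. If it meets this cone only at the origin, then $\alpha_{r\zeta}\to0$ and the integrand tends to $\log2$. These two cases have measures $2\alpha/\pi$ and $1-2\alpha/\pi$, so the integral tends to $(1-2\alpha/\pi)\log2$.
\end{proof}

\section{Proof of the lower bound}
In this section $\Omega$ may be bounded or not. For $\zeta\in\T$, we call $\zeta$-lines the level sets of $z\mapsto z_\zeta$. Let $X$ be the set of the pairs $(\sigma,\zeta)\in\partial\Omega\times\T$ such that the $\zeta$-line through $\sigma$ meets $\Omega$ in a nonempty bounded segment. We denote by $\sigma^*$ the other end of this segment, and we set $\iota(\sigma,\zeta)=(\sigma^*,\zeta)$. Such a line crosses the boundary transversally, so $\sigma^*$ is locally a bi-Lipschitz function of each of the variables $\sigma$ and $\zeta$. In particular, the involution $\iota$ preserves the null sets of $ds\,d\tau$. When $\sigma$ is fixed and $\zeta$ turns positively, $\sigma^*$ moves positively along $\partial\Omega$.

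With $M=m\otimes\tau$, and $\iota M$ the image of $M|_X$ under $\iota$, the definition \eqref{eq2} becomes
\begin{equation}\label{eq8}
\Ent(m)=-\int_X\log q\,dM,\qquad q:=\frac{dM}{d(M+\iota M)} .
\end{equation}
Note also that $J$ is continuous, homogeneous of degree one and nondecreasing in each variable, and that
\begin{equation}\label{eq9}
2\min(a,b)\log2\le J(a,b)\le(a+b)\log2 ,
\end{equation}
the second inequality being strict if $a\ne b$.

\begin{lemma}\label{lem3}
Assume that $\Omega$ has a corner of interior angle $\gamma$, or that it is unbounded with aperture $\gamma$. Then $\Ent_\Omega\ge(1-\gamma/\pi)\log2$.
\end{lemma}
\begin{proof}
We may suppose that $\gamma<\pi$, that the vertex is $0$ or $\infty$, and that the positive real axis bisects the angle. The boundary then contains two graphs $x+iy_\pm(x)$ with $y_\pm'(x)\to\pm\tan(\gamma/2)$, as $x\to0^+$ or as $x\to+\infty$ respectively. Let $m_L$ be the probability equal to $dx/(2Lx)$ on each graph, for $e^{-2L}<x<e^{-L}$, respectively for $e^L<x<e^{2L}$.

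Fix $|\theta|<(\pi{-}\gamma)/2$ and put $t=x\cos\theta+y_\pm(x)\sin\theta$. On each graph, $dt/dx$ and $t/x$ have the same positive limit. Hence, as $L\to\infty$, both densities $a_\pm$ are equal to $(1{+}o(1))/(2Lt)$ on a common interval of logarithmic length $L-O(1)$. Therefore $\int\min(a_+,a_-)\,dt\to1/2$, and we conclude by \eqref{eq9} and Fatou's lemma.
\end{proof}

The next lemma turns a bound for operators into a bounded function of two variables.

\begin{lemma}\label{lem4}
Let $Q\subset\C$ be compact and convex, let $Y=\{(\zeta,p_\zeta)\,:\zeta\in\T,\ p\in Q\}$, and let $f$ be a polynomial. Then
\[
d:=\inf\big\{\max_Y|P|\,:\ P\in\C[\zeta,z],\ P(0,\cdot)=f\big\}\le\sup\{\|f(A)\|\,:\ W(A)\subset Q\}.
\]
\end{lemma}
\begin{proof}
Suppose $d>0$. By the Hahn--Banach theorem, there is a complex measure $\nu$ on $Y$, of total variation $1$, which annihilates $\zeta\,\C[\zeta,z]$ and satisfies $\int f(z)\,d\nu=d$. Let $\mathcal P$ be the closure of $\C[\zeta,z]$ in $L^2(|\nu|)$, let $\Pi$ be the orthogonal projection onto $H=\mathcal P\ominus\zeta\mathcal P$, and set $Au=\Pi(zu)$ for $u\in H$. Since $\zeta\mathcal P$ is stable under multiplication by $z$, we have $f(A)\Pi1=\Pi f$. Thus $\|f(A)\|\ge{\rm dist}(f,\zeta\mathcal P)\ge d$.

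It remains to check that $a:=\langle Au,u\rangle$ lies in $Q$ for each unit vector $u\in H$. Let $\mathbb E$ be the expectation for the probability $|u|^2|\nu|$. We have $\mathbb Ez=a$, and $\mathbb E\zeta^k=\mathbb E\zeta^kz=0$ for $k\ge1$. As $z=\zeta\bar z$ on $Y$, it follows that $\mathbb E\bar\zeta z=\bar a$, and that $\mathbb E\bar\zeta^kz=0$ for $k\ge2$. So $\zeta$ has law $\tau$, and the conditional expectation of $z$ given $\zeta$ is $a+\zeta\bar a$. This point belongs to the segment $\{p_\zeta\,:p\in Q\}$ for almost every $\zeta$. In other words, almost every line through $a$ meets $Q$, whence $a\in Q$.
\end{proof}

\begin{lemma}\label{lem5}
Let $\psi$ be a real measurable function on $\R/2\pi\mathbb Z$ and let $\chi\in L^1$. Assume that $\psi$ has a finite positive derivative at almost every point where $\chi\ne0$. Then $\int G_n(e^{it})\,e^{in\psi(t)}\chi(t)\,dt\to0$ for every bounded sequence $(G_n)$ in $H^\infty$ of the unit disk.
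\end{lemma}
\begin{proof}
By density, we may assume that $\delta\le\psi'\le1/\delta$ where $\chi\ne0$, for some $\delta>0$. Choose $k\in L^1(\R)$ such that $\int k(y)e^{i\lambda y}dy$ is equal to $1$ for $\delta\le\lambda\le1/\delta$ and to $0$ for $\lambda\le0$. Set $v_n=e^{in\psi}\chi$ and $\tilde v_n(t)=\int k(y)v_n(t{+}y/n)\,dy$. The Fourier coefficients of $\tilde v_n$ with index $\le0$ vanish, so $\int G_n\tilde v_n\,dt=0$. For each $y$, the function $e^{-in\psi(t)}v_n(t{+}y/n)$ has norm $\|\chi\|_1$ and tends to $e^{iy\psi'(t)}\chi(t)$ in $L^1(dt)$. Integrating against $k(y)\,dy$, we obtain $\|\tilde v_n-v_n\|_1\to0$.
\end{proof}

\begin{theorem}\label{th6}
For every $\Omega$, both $E_\Omega$ and $\liminf N(\varphi^n)$ are at least $\exp\Ent_\Omega$. If $\Omega$ is unbounded, then $E_\Omega=\exp\Ent_\Omega=2^{1-2\alpha/\pi}$.
\end{theorem}
\begin{proof}
The second statement follows from the first one, Theorem \ref{th2} and Lemma \ref{lem3}. For the first one, monotone convergence allows us to consider only probabilities $m$ with compact support and such that $m\le c\,\omega$ for some constant $c$.\medskip

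\textit{a) The null sequence.} Let $\xi_1,\xi_2,\dots$ be the points of $\T$, if any, which correspond under $\varphi$ to the vertices. For $\eta\ge0$ we set
\[
f_n=h_n\,\varphi^n,\qquad h_n=\prod_{j\le n}\Big(\frac{1-\bar\xi_j\varphi}2\Big)^{\eta2^{-j}}.
\]
Then $\|f_n\|_\infty\le1$, and $(f_n)$ is a null sequence if $\eta>0$. On the boundary, $h_n$ converges almost everywhere to a function $h$ with $\int\log|h|\,dm\ge-c\,\eta\log2$. It is enough to prove that $C:=\liminf N(f_n)$ satisfies
\begin{equation}\label{eq10}
\log C\ge\Ent(m)+\int\log|h|\,dm ,
\end{equation}
and then to let $\eta\to0$, or to take $\eta=0$. We work along a subsequence for which $N(f_n)\to C$.\medskip

\textit{b) A weak limit.} Let $Q$ be the intersection of $\overline\Omega$ with a closed disk, centered at a point $z_0\in\Omega$, which contains the support of $m$. Let $p_n$ be a polynomial with $|p_n-f_n|\le1/n$ on $Q$. If $W(A)\subset Q$, we apply \eqref{eq4} to $z_0+\rho(A{-}z_0)$ and let $\rho\uparrow1$; this gives $\|p_n(A)\|\le N(f_n)+3/n$. Lemma \ref{lem4} then provides polynomials $P_n$ such that the functions
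\[
G_n(\sigma,\zeta):=P_n(\zeta,\sigma+\zeta\bar\sigma),\qquad\sigma\in\Gamma:=Q\cap\partial\Omega,
\]
satisfy $G_n(\sigma,0)=p_n(\sigma)$, and $|G_n|\le C+o(1)$ on $\Gamma\times\T$. Put $u_n(\sigma,\zeta)=\varphi(\sigma)^n$. After a further extraction, $G_n\bar u_n$ has a weak$^*$ limit $w$ in $L^\infty(\Gamma\times\T)$, with $|w|\le C$. Each $G_n$ is a polynomial in $\zeta$. Hence, for almost every $\sigma$, the function $w(\sigma,\cdot)$ belongs to $H^\infty$ and has mean value $h(\sigma)$. In particular $C>0$, and
\begin{equation}\label{eq11}
\log|h(\sigma)|\le\int_\T\log|w(\sigma,\zeta)|\,d\tau(\zeta).
\end{equation}

\textit{c) The two ends of a chord.} Let $X_Q$ be the subset of $X$ where $\sigma$ and $\sigma^*$ are both in $\Gamma$. We claim that
\begin{equation}\label{eq12}
|w|+|w\circ\iota|\le C\quad\textrm{almost everywhere on }X_Q.
\end{equation}
Set $b_n=\bar u_n\cdot(u_n\circ\iota)$; all the limits below are weak$^*$ in $L^\infty(X_Q)$. Let $k\ge1$. For fixed $\sigma$, the argument of $\varphi(\sigma^*)^k$ has almost everywhere a finite positive derivative with respect to $\arg\zeta$. Lemma \ref{lem5}, followed by an integration in $\sigma$, shows that
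\[
b_n^k\to0\qquad\textrm{and}\qquad G_n\bar u_nb_n^k\to0 .
\]
Since $\sigma_\zeta=(\sigma^*)_\zeta$, we have $G_n\circ\iota=G_n$; also $b_n\circ\iota=\bar b_n$. Composing with $\iota$, we deduce that
\[
G_n\bar u_n\bar b_n\to w\circ\iota\qquad\textrm{and}\qquad G_n\bar u_n\bar b_n^{\,k+1}\to0 .
\]
For $|\xi|<1$, consider the Poisson kernel $R_n=1+\sum_{k\ge1}(\xi^k\bar b_n^k+\bar\xi^kb_n^k)\ge0$. Then $R_n\to1$ and $G_n\bar u_nR_n\to w+\xi\,w\circ\iota$. As $|G_n\bar u_nR_n|\le(C{+}o(1))R_n$, we obtain $|w+\xi\,w\circ\iota|\le C$ almost everywhere. A countable dense set of values of $\xi$ gives \eqref{eq12}.\medskip

\textit{d) Conclusion.} Let $M$ and $q$ be as in \eqref{eq8}, and put $q=1$ outside $X$. Since $m$ is carried by $\Gamma$, we have $q=1$ $M$-almost everywhere outside $X_Q$. On $X_Q$,
\[
\int_{X_Q}\frac{|w|}q\,dM\le\int_{X_Q}|w|\,d(M{+}\iota M)=\int_{X_Q}\big(|w|+|w\circ\iota|\big)\,dM\le C\,M(X_Q).
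\]
Hence $\int|w|\,q^{-1}dM\le C$. By Jensen's inequality, $\int\log|w|\,dM+\Ent(m)\le\log C$. Together with \eqref{eq11}, this is \eqref{eq10}.
\end{proof}

\section{The case of bounded domains}
We now suppose $\Omega$ bounded. The mass \eqref{eq5} is then always equal to $2$, and the proof of Theorem \ref{th2} has to be carried out with weights. We discard the at most countably many $\zeta\in\T$ for which $\partial\Omega$ contains a segment of a $\zeta$-line. For the other $\zeta$, exactly two points $\sigma$ satisfy $(\sigma,\zeta)\notin X$. Setting $\sigma^*=\sigma$ at these two points, we extend $\iota$ to an involution which is continuous in $\sigma$.

\begin{lemma}\label{lem7}
For such a $\zeta$ and for every real continuous function $\chi$ on $\partial\Omega$,
\[
\limsup_{r\to1}\ \sup_A\|S_{r\zeta}(\chi,A)\|\le\max_{\sigma\in\partial\Omega}|\chi(\sigma)+\chi(\sigma^*)| .
\]
\end{lemma}
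\begin{proof}
After a rotation, $\zeta=1$. By \eqref{eq7}, we may replace $\Omega_r$ and $A_r$ by $\Omega^\varepsilon=\{x{+}i\varepsilon y\,:x{+}iy\in\Omega\}$ and $A^\varepsilon=\Re A+i\varepsilon\Im A$, with $\varepsilon\to0$. The boundary of $\Omega$ consists of two graphs $t+iy_\pm(t)$, $a\le t\le b$, with the same ends and $y_-\le y_+$. Write $\chi(t{+}iy_\pm(t))=u(t)\pm v(t)$, so that $v(a)=v(b)=0$. We will show that $S_r(\chi,A)\to2u(\Re A)$, uniformly in $A$. Since $\|S_r(\chi,A)\|\le2\|\chi\|_\infty$, we may assume that $u$ and $v$ are real polynomials.

Let $\sigma^\varepsilon\in\partial\Omega^\varepsilon$ be the image of $\sigma$. We have $S_r(\chi,A)=c_\varepsilon(A^\varepsilon)+c_\varepsilon(A^\varepsilon)^*$ where, for $z\in\Omega^\varepsilon$,
\[
c_\varepsilon(z):=\frac1{2\pi i}\int\chi(\sigma)\frac{d\sigma^\varepsilon}{\sigma^\varepsilon-z}=\frac1{2\pi}\int\chi(\sigma)\,d\arg(\sigma^\varepsilon{-}z)+\frac i{2\pi}\int\log|\sigma^\varepsilon{-}z|\,d\chi(\sigma).
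\]
Put $x=\Re z$. A ray from $z$ with a fixed upward direction leaves $\Omega^\varepsilon$ at an abscissa $t=x+O(\varepsilon)$. It does so through the upper graph, except possibly when $\varepsilon|y_-'(t)|$ is at least the absolute slope of the ray. In that case, by convexity, $t$ is within $O(\varepsilon)$ of $a$ or $b$, and $v(t)=O(\varepsilon)$. In both cases $\chi(\sigma)=u(x)+v(x)+O(\varepsilon)$, uniformly in $z$. Downward rays give $u(x)-v(x)+O(\varepsilon)$ in the same way. Thus $\Re c_\varepsilon(z)-u(x)\to0$ uniformly in $\Omega^\varepsilon$. Next, if $D$ is the diameter of $\Omega$,
\[
0\le\log|\sigma^\varepsilon{-}z|-\log|t{-}x|\le\tfrac12\log\big(1+\varepsilon^2D^2(t{-}x)^{-2}\big),
\]
and the integral in $t$ of the right-hand side is $O(\varepsilon)$. Hence $\Im c_\varepsilon(z)-V(x)\to0$ uniformly, where $V(x)=-\frac1\pi\int_a^bv'(t)\log|t{-}x|\,dt$ is real and continuous.

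Let $\eta>0$, let $V_1$ be a real polynomial with $|V_1-V|\le\eta$ on $[a,b]$, and set $p=u+iV_1$. For small $\varepsilon$ we have $|c_\varepsilon-p|\le2\eta$ in $\Omega^\varepsilon$, so $\|c_\varepsilon(A^\varepsilon)-p(A^\varepsilon)\|\le5\eta$ by \eqref{eq4}. Since $\|A\|\le2\sup_\Omega|z|$, the operator $p(A^\varepsilon)+p(A^\varepsilon)^*$ tends to $2u(\Re A)$ uniformly in $A$. As $\eta$ is arbitrary, the proof is complete.
\end{proof}

Let $\Lambda$ be the set of the bounded real Borel functions $\lambda(\sigma,\zeta)$, continuous in $\sigma$, such that
\[
e^{-\lambda}+e^{-\lambda\circ\iota}\le1 .
\]
This set is convex. For $\lambda\in\Lambda$, the mean $\lambda_0(\sigma):=\int_\T\lambda(\sigma,\zeta)\,d\tau(\zeta)$ is continuous on $\partial\Omega$.

\begin{lemma}\label{lem8}
If $\lambda\in\Lambda$, then $\log E_\Omega\le\max\lambda_0$.
\end{lemma}
\begin{proof}
For $|\zeta|<1$ we define
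\[
w(\sigma,\zeta)=\exp\Big(\lambda_0(\sigma)-\int_\T\frac{\xi+\zeta}{\xi-\zeta}\,\lambda(\sigma,\xi)\,d\tau(\xi)\Big).
\]
This is a holomorphic function of $\zeta$ with values in $C(\partial\Omega)$. It satisfies $w(\cdot,0)=1$, and $\log|w|$ is bounded. Fix $r<1$ and $\eta>0$. There is a function $\tilde w=1+\sum_{j=1}^k\zeta^jw_j(\sigma)$, each $w_j$ being a polynomial in $\varphi$ and $1/\varphi$, such that $|\tilde w-w|\le\eta$ for $\sigma\in\partial\Omega$ and $|\zeta|\le r$.

Let $(f_n)$ be a null sequence with $\limsup\|f_n\|_\infty\le1$. Any fixed number of terms of the expansion of $f_n$ in powers of $\varphi$ tend uniformly to $0$, so we may subtract them. In this way we arrange that each $(f_nw_j)_n$ is a null sequence in $\B(\Omega)$. The function $\zeta\mapsto F_\zeta(f_n\tilde w(\cdot,\zeta),A)$ is holomorphic, and equals $f_n(A)$ at $\zeta=0$. By Lemma \ref{lem1}, its norm on $|\zeta|=r$ is at most $\|S_\zeta(|w(\cdot,\zeta)|,A)\|+2\eta+o(1)$, uniformly in $\zeta$ and $A$. Using subharmonicity, and letting $n\to\infty$ and then $\eta\to0$, we find
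\[
\log E_\Omega\le\int_\T\log\,\sup_A\|S_{r\zeta}(|w(\cdot,r\zeta)|,A)\|\,d\tau(\zeta).
\]
The integrand is bounded independently of $r$. At each Lebesgue point $\zeta$ of the $C(\partial\Omega)$-valued function $\xi\mapsto\lambda(\cdot,\xi)$, the function $|w(\cdot,r\zeta)|$ tends uniformly to $e^{\lambda_0-\lambda(\cdot,\zeta)}$ as $r\to1$. By Lemma \ref{lem7} and the definition of $\Lambda$, the upper limit of the integrand is almost everywhere at most $\max\lambda_0$. Fatou's lemma ends the proof.
\end{proof}

\begin{theorem}\label{th9}
If $\Omega$ is bounded, then $E_\Omega=\exp\Ent_\Omega$. If in addition $\Omega$ has no corner, then $N(\varphi^n)\to E_\Omega$.
\end{theorem}
\begin{proof}
In the absence of corners $(\varphi^n)$ is a null sequence. So, by Theorem \ref{th6}, we only have to prove that $\log E_\Omega\le\Ent_\Omega$.\medskip

\textit{a) Choice of a measure.} By Lemma \ref{lem8}, the convex set $\{\lambda_0\,:\lambda\in\Lambda\}$ is disjoint from the open convex set of the real continuous functions with maximum $<\log E_\Omega$. Separating these sets, we get a probability $m$ on $\partial\Omega$ such that, with $M=m\otimes\tau$,
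\[
\log E_\Omega\le\int\lambda\,dM,\quad\textrm{for all }\lambda\in\Lambda.
\]
Let $q=dM/d(M{+}\iota M)$, with the extended involution. Then $q+q\circ\iota=1$ almost everywhere for $M{+}\iota M$. Choose continuous functions $q_k$ on $\partial\Omega\times\T$, with values in $[0,1]$, which tend to $q$ almost everywhere for this measure. For $0<\eta<1/2$, the function
\[
-\log\Big(\eta+(1{-}2\eta)\,\frac{q_k+1-q_k\circ\iota}2\Big)
\]
belongs to $\Lambda$. Letting $k\to\infty$ and then $\eta\to0$, we obtain $\log E_\Omega\le-\int\log q\,dM$.\medskip

\textit{b) The singular part of $m$.} Let $m_a$ be the absolutely continuous part of $m$, and let $Z$ be a Borel set of length zero which carries $m-m_a$. For each $\sigma$, the $\zeta$ such that $(\sigma,\zeta)\in X$ and $\sigma^*\in Z$ form a null set. Hence $M$ vanishes on $X\cap\{\sigma^*\in Z\}$, so that $\iota M$ vanishes on $X\cap\{\sigma\in Z\}$, and $q=1$ there. On the $\iota$-invariant set $X\cap\{\sigma\notin Z,\ \sigma^*\notin Z\}$, we have $M=m_a\otimes\tau$. Thus $-\int_X\log q\,dM=\Ent(m_a)$, by \eqref{eq8}.

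Outside $X$, the involution is the identity and $q=1/2$. For a given $\sigma$, the $\zeta$ such that $(\sigma,\zeta)\notin X$ form a set of measure $1-\gamma_\sigma/\pi$, where $\gamma_\sigma$ is the interior angle at $\sigma$. Therefore
\begin{equation}\label{eq13}
\log E_\Omega\le\Ent(m_a)+\sum_{\sigma\ {\rm corner}}m(\{\sigma\})\Big(1-\frac{\gamma_\sigma}\pi\Big)\log2 .
\end{equation}
By the homogeneity of $\Ent$ and Lemma \ref{lem3}, the right-hand side is at most $\Ent_\Omega$.
\end{proof}

\noindent\textbf{Examples.} \textit{a) Ellipses.} The affine image of the uniform measure on a circle satisfies $a_+=a_-$. Hence $E_\Omega=2$.\medskip

\textit{b) If the boundary of a bounded $\Omega$ contains a segment, then $E_\Omega<2$.} Otherwise, by \eqref{eq9} and \eqref{eq13}, some absolutely continuous probability $m$ is invariant under $\sigma\mapsto\sigma^*$ for almost every $\zeta$. Let $I$ be a maximal open segment of the boundary. Directions close to that of $I$ send any compact part of $I$ into an arbitrarily short arc, so $m(I)=0$. Every boundary point outside $\overline I$ has a neighbourhood which is sent into $I$ by an open set of directions. Hence $m=0$, a contradiction.\medskip

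\textit{c) The equilateral triangle.} Let $m$ be the normalized arclength. In a given direction, one side projects onto an interval, which the two other sides divide in proportions $x$ and $1-x$. The inner integral in \eqref{eq2} is $\frac13\big(J(1,x)+J(1,1{-}x)\big)$, and for a uniform direction $x$ has a density proportional to $1/(1-x+x^2)$. Both functions are symmetric about $1/2$ and increase on $[0,1/2]$. By Chebyshev's inequality,
\[
\Ent(m)\ge\frac23\int_0^1J(1,x)\,dx=\frac{4\log2-1}3,\qquad\textrm{so}\quad C_\Omega\ge E_\Omega\ge(16/e)^{1/3}>1.8 .
\]

\section{The case of unbounded operators}
Let $A$ be a closed, densely defined operator whose numerical range and spectrum are contained in $\overline\Omega$, and let $f$ be a rational function without pole in $\overline\Omega\cup\{\infty\}$. Then
\begin{equation}\label{eq14}
\|f(A)\|\le N(f).
\end{equation}
So the upper bounds proved above apply to these operators, for null sequences of such functions. For instance, assume that $\Omega$ is unbounded, that $|f|\le1$ in $\Omega$, and that $|f|<1$ at infinity and at the corners. Then, for each $\varepsilon>0$, there is an $n_0$ depending only on $\Omega$, $f$ and $\varepsilon$ such that
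\[
\|f(A)^n\|\le2^{1-2\alpha/\pi}+\varepsilon,\qquad\textrm{for all }n\ge n_0 .
\]

\noindent\textit{Proof of \eqref{eq14}.} We use the usual compression to a rational Krylov space. Write $f=p/q$ with $\deg p\le\deg q=d$ and $q$ without zero in $\overline\Omega$. Let $x\in D(A)$ be nonzero and put $y=q(A)^{-1}x$. The vectors $y,Ay,\dots,A^dy$ lie in $D(A)$; let $B$ be the compression of $A$ to their span. Then $W(B)\subset\overline\Omega$, and $B^ky=A^ky$ for $k\le d$. Hence $q(B)y=x$ and $f(B)x=p(B)y=f(A)x$. For $z_0\in\Omega$ and $0<\rho<1$, the matrix $z_0+\rho(B{-}z_0)$ has its numerical range in $\Omega$. Letting $\rho\to1$, we get $\|f(A)x\|\le N(f)\|x\|$, and \eqref{eq14} follows from the density of $D(A)$.\hfill$\square$

\end{document}
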